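\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Polynomial minimax rates in semi-functional partial linear regression with responses missing through a probit mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the mean response and the slope in a partial linear model with a scalar covariate $X$, a functional covariate $\X$ and responses missing at random. The response probability is a probit in $\gamma X+w(\X)$, with $\gamma$ positive and bounded away from zero. The unknown operators are bounded and $\alpha$-H\"older, and $\X$ has small-ball exponent $\nu$, in a sense that covers Gaussian processes. Let $X$ have a density bounded above and below on $[-1,1]$. If $X$ is independent of $\X$, the minimax rate for both parameters is $n^{-(2\alpha+\nu)/(4\alpha+4\nu)+o(1)}$. If $\X$ tilts the law of $X$ exponentially, the minimax rate for the mean is $n^{-(2\alpha+\nu)/(4\alpha+6\nu)+o(1)}$, while the slope has no polynomial rate. For Brownian curves and Lipschitz operators the exponents are $1/3$ and $1/4$. When $\gamma=0$, the mean has no polynomial rate. When $X$ is conditionally Gaussian with constant variance, every exponent below $1/2$ is attained for the mean with operators that are merely bounded.
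\end{abstract}

\section{Introduction}

Consider the Semi-Functional Partial Linear (SFPL) model
\begin{equation}\label{model}
Y=\beta X+m(\X)+\varepsilon,\qquad \E(\varepsilon|X,\X)=0,
\end{equation}
in which $X$ is real, $m(\cdot)$ is unknown and $\X$ takes values in a separable semi-metric space $(\mathcal F,d)$. (The triangle inequality is assumed for $d$.) The response is recorded only when an indicator $\delta$ equals $1$, so the data are $n$ independent copies of $(\delta Y,\delta,X,\X)$. The targets are the slope $\beta$ and the mean response $\theta=\E(Y)$.

The model goes back to \cite{anev06}. For responses missing at random (MAR) and finite-dimensional covariates, \cite{wan04} studied $\theta$ and \cite{wan07} studied $\beta$. Functional covariates were considered by \cite{fers13} for $\theta$ and by \cite{lin19} for $\beta$. Recently, \cite{anen26} obtained $\sqrt n$-asymptotic normality for three $k$NN estimators of $\beta$. They require $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$, where $\phi$ is the small-ball function of $\X$ and $\alpha$ is the H\"older exponent of the operators. For Brownian motion and similar processes, $\phi^{-1}(k/n)$ is at least a negative power of $\log n$, and the condition fails for every $k$.

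Known lower bounds are discouraging. Regression on such a process has no polynomial rate (\citealt{mas12}; \citealt{adc25}). With a covariate in $\mathbb R^q$ and $\alpha<q/4$, a MAR mean cannot be estimated faster than $n^{-4\alpha/(4\alpha+q)}$ (\citealt{rob09}), and this exponent vanishes as $q\to\infty$. So it is natural to ask whether missing responses can be corrected for at a polynomial rate when the covariate is truly infinite-dimensional.

We show that they can, under a partial linear version of the selection equation of \cite{hec79}:
\begin{equation}\label{MAR}
P(\delta=1|Y,X,\X)=\Phi\big(\gamma X+w(\X)\big).
\end{equation}
Here $\gamma>0$ and $w(\cdot)$ are unknown, and $\Phi$ and $\varphi$ denote the standard normal distribution function and density. For a bounded $X$ that is independent of the curve, or exponentially tilted by it, we find the exact minimax exponent. It depends on the small-ball exponent of $\X$, a quantity that usually appears only in a power of $\log n$. The dependence of the missingness on $X$ is what makes the rate polynomial: with $\gamma=0$, no polynomial rate exists for $\theta$.

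The mechanism is the identity
\begin{equation}\label{shift}
\Phi(t+u)=\Phi(t)+\varphi(t)\int_0^u e^{-st-s^2/2}\,ds .
\end{equation}
Within a cell of neighbouring curves, the regression of $\delta Y$ on $X$ has the form $(A\Phi+B\varphi)/D$. The unresolved variation of $w$ goes entirely into $B$, and $A/D$ is the regression of $Y$ on $X$ without selection. The functions $A,B,D$ are entire and of small exponential type, so the two terms can be separated by analytic continuation. We compute the exact polynomial cost of this separation.

Two lines of work are close in spirit. In selection models, an intercept is classically identified from values of a covariate at which the response probability approaches one (\citealt{ands98}). With bounded $X$, that probability stays away from one here. Higher-order orthogonal moments (\citealt{mac18}; \citealt{bon24}; \citealt{jin25}) raise the error of a preliminary estimator to a chosen power. A fixed power of a logarithmic error is still logarithmic. Here the order grows with $n$, and its cost determines the exponent. To our knowledge, the rates below are new.

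Several tools are borrowed. The trade-off in analytic extrapolation is studied by \cite{demt19}, and Wronskian arguments for Pad\'e forms are classical in transcendence theory (\citealt{shi89}). The lower bounds combine moment matching (\citealt{wuy20}), local perturbations as in \cite{rob09}, and partitions by exponential shifts (\citealt{mil13}) in the max-stable form of \cite{domk18}.

Section \ref{estim} gives the estimators, the assumptions and the upper and lower bounds. Appendix \ref{app} contains the technical lemmas and the proofs.

\section{Estimators and main results}\label{estim}

Throughout, $K\ge10$ is a fixed constant, $\ell=\log n$ and $r=\lceil \ell/\sqrt{\log\ell}\,\rceil$. For an entire function $F(z)=\sum_j a_jz^j$ we put $\|F\|_\rho=\sum_j|a_j|\rho^j$. An \emph{index} is an affine function $t(z)=\gamma'z+w'$ with $K^{-1}\le\gamma'\le K$ and $|w'|\le K$.

\subsection{Construction of the estimators}\label{const}

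Fix $\sigma\in[0,1/2)$ and let $T=\ell^\sigma$. For bounded $X$ we use $\sigma=0$.

First, select $\lfloor e^r\rfloor$ centres among the observed curves. Start from $\X_1$ and repeatedly add a curve that is farthest from the centres already chosen (\citealt{gon85}). Assign each observation to its nearest centre, breaking ties by order. This gives cells $C$ of sizes $n_C$.

Next, a \emph{system of radius $R$} consists of an index $t$ and real polynomials $D,A,B_0,B_1$ of degree at most $r$, with $D(0)=1$ and with all four norms $\|\cdot\|_R$ at most $e^r$. To a system we attach
\begin{equation}\label{H}
H_0=D\,\Phi(t)+B_0\,\varphi(t),\qquad H_1=A\,\Phi(t)+B_1\,\varphi(t).
\end{equation}
Write $V_{0i}=\delta_i$ and $V_{1i}=\delta_iY_i$. The system \emph{fits} the cell $C$ if $D(X_i)\ge e^{-r}$ for all $i\in C$ and
\begin{equation}\label{fit}
\Big|\frac1{n_C}\sum_{i\in C}1_{\{|X_i|\le T\}}\Big(\frac{X_i}{T}\Big)^j\big\{D(X_i)V_{ki}-H_k(X_i)\big\}\Big|\le \frac{e^{4r}}{\sqrt{n_C}}\qquad(0\le j\le r;\ k=0,1).
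\end{equation}
For given $t$ and $R$, this is a linear feasibility problem. In each cell with $n_C\ge\sqrt n$, find the largest $R\in\{1,\dots,n\}$ for which some system fits. The fitting systems of that radius form a compact set. Take its lexicographically smallest element and call its first two polynomials $\wh D_C$ and $\wh A_C$. In the other cells, or if nothing fits, put $\wh D_C=1$ and $\wh A_C=0$. The estimator of the mean is of regression surrogate type:
\begin{equation}\label{thetahat}
\wh\theta=\frac1n\sum_C\sum_{i\in C}\frac{\wh A_C(X_i)}{\wh D_C(X_i)}.
\end{equation}

For $X$ independent of $\X$, we run the same procedure with the restrictions $D=1$ and $\deg A\le1$. Then $\wh\theta^0$ denotes (\ref{thetahat}), and $\wh\beta^0$ is the slope of $\wh A_C$ in a largest cell. None of these estimators uses the smoothness of the operators or the laws of $X$ and $\X$.

\subsection{Assumptions}\label{assum}

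Let $\alpha\in[0,1]$. As usual, $\psi_S(\rho)$ is the logarithm of the least number of balls of radius $\rho$ that cover $S\subset\mathcal F$.

\medskip
\noindent(A1) Equations (\ref{model}) and (\ref{MAR}) hold with $|\beta|\le K$, $K^{-1}\le\gamma\le K$ and $\E(\varepsilon^2|X,\X)\le K$.

\noindent(A2) Given $\X=\chi$, the covariate $X$ has density $f(x)e^{v(\chi)x}/Z(v(\chi))$, where $Z(u)=\int f(x)e^{ux}dx$. The unknown density $f$ satisfies one of:
\begin{itemize}
\item[(i)] $f$ is supported on $[-1,1]$, where $K^{-1}\le f\le K$;
\item[(ii)] $f$ is the $N(0,s^2)$ density, for some $K^{-1}\le s\le K$.
\end{itemize}
(A3) The operators $m,v,w$ are measurable and bounded by $K$ in absolute value. If $\alpha>0$, they are $\alpha$-H\"older with constant $K$.

\noindent(A4) For each $\nu'>\nu$ there is $c>0$ such that, for all large $y$, some set $S_y$ has $P(\X\notin S_y)\le e^{-2y}$ and $\psi_{S_y}(y^{-1/\nu'})\le y^{1-c}$.

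\noindent(A5) For each $0<\nu''<\nu$ and all small $\rho$, $P(d(\X_1,\X_2)\le\rho)\le\exp(-\rho^{-\nu''})$.

\medskip
The law of $\X$ and the number $\nu>0$ are fixed. Under (A1) and (A3) we consider three models:
\begin{itemize}
\item $\M_1$: (A2)(i) with $v=0$, so that $X$ is independent of $\X$;
\item $\M_2$: (A2)(i);
\item $\M_3$: (A2)(ii) with $\alpha=0$, so that $X=g(\X)+\eta$ with $g$ bounded and $\eta$ an independent normal variable.
\end{itemize}

\begin{remark}\label{rem}
Assumption (A2) is a proportional likelihood ratio model (\citealt{luot12}), and (i) asks for no smoothness of $f$. Assumption (A4) holds when $\X$ lies in a set $S$ with $\psi_S(\rho)=O(\rho^{-\nu})$.

Both (A4) and (A5) hold for a centred Gaussian element of a separable Banach space with $-\log P(\|\X\|\le\rho)\asymp\rho^{-\nu}$. Indeed, (A5) follows because $\X_1-\X_2$ has the law of $\sqrt2\X$. For (A4), let $\mathcal K$ be the Cameron--Martin unit ball, put $\rho=y^{-1/\nu'}$, and let $S_y$ be the closed $\rho/2$-neighbourhood of $4\sqrt y\,\mathcal K$. The inequality of \cite{bor75} gives $P(\X\notin S_y)\le1-\Phi(4\sqrt y+\Phi^{-1}(P(\|\X\|\le\rho/2)))\le e^{-2y}$ for large $y$. Also $\psi_{\mathcal K}(u)=O(u^{-2\nu/(2+\nu)})$ (\citealt{kuel93}; \citealt{lil99}). Hence $\psi_{S_y}(\rho)=O((\sqrt y/\rho)^{2\nu/(2+\nu)})$, a power of $y$ below one. Brownian motion has $\nu=2$ in both the $L^2$ and the supremum norm.
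\end{remark}

\subsection{Asymptotic results}

Put $\kappa=\alpha/\nu$, with $\kappa=0$ when $\alpha=0$, and
\[
e_1=\frac{2\kappa+1}{4\kappa+4},\qquad e_2=\frac{2\kappa+1}{4\kappa+6}.
\]

\begin{theorem}\label{th1}
Suppose that $\alpha=0$, or that $\alpha>0$ and (A4) holds. For every $\zeta>0$, as $n\to\infty$:
\begin{itemize}
\item[(i)] with $\sigma=0$, $\ \sup_{\M_1}P\big(|\wh\beta^0-\beta|+|\wh\theta^0-\theta|>n^{-e_1+\zeta}\big)\to0$;
\item[(ii)] with $\sigma=0$, $\ \sup_{\M_2}P\big(|\wh\theta-\theta|>n^{-e_2+\zeta}\big)\to0$;
\item[(iii)] with any $\sigma\in[0,1/2)$, $\ \sup_{\M_3}P\big(|\wh\theta-\theta|>n^{-1/(6-8\sigma)+\zeta}\big)\to0$.
\end{itemize}
\end{theorem}

The next theorem shows that the exponents in (i) and (ii) cannot be improved. We say that a rate $a_n$ is \emph{unattainable} for a parameter $\tau$ in a model $\M$ if
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\tau}\ \sup_{\M}P(|\widetilde\tau-\tau|>a_n)\ge1/2 .
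\]
The infimum is over all estimators, including those that know the law of $\X$.

\begin{theorem}\label{th2}
Suppose that $\alpha>0$ and that (A4) and (A5) hold. For every $\zeta>0$:
\begin{itemize}
\item[(i)] $n^{-e_1-\zeta}$ is unattainable in $\M_1$, both for $\beta$ and for $\theta$;
\item[(ii)] $n^{-e_2-\zeta}$ is unattainable for $\theta$ in $\M_2$.
\end{itemize}
\end{theorem}

Our last theorem describes where polynomial rates stop.

\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th2}, $n^{-\zeta}$ is unattainable for every $\zeta>0$ in each of these problems:
\begin{itemize}
\item[(i)] estimating $\beta$ in $\M_2$;
\item[(ii)] estimating $\theta$ in $\M_1$, with the condition on $\gamma$ replaced by $\gamma=0$;
\item[(iii)] estimating $\theta$ under (A1) and (A3), when (A2) is replaced by the condition that $X$ has a conditional density $f(x|\chi)$ on $[-1,1]$ such that each operator $\log f(x|\cdot)$ obeys the bounds in (A3).
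\end{itemize}
\end{theorem}

\subsection{Some comments on the results}

For Brownian curves and Lipschitz operators, $\kappa=1/2$. The minimax rates are then $n^{-1/3+o(1)}$ in $\M_1$ and, for the mean, $n^{-1/4+o(1)}$ in $\M_2$. In $\M_2$ the mean has a polynomial rate although the slope has none. An estimator of $\theta$ can therefore be far more accurate than any estimator of the coefficient in the imputation model.

The exponents come from three radii. With bounded $X$, the data determine $A\Phi+B\varphi$ on an interval of fixed length. The terms separate at distance $\ell^{1/2}$, where $\varphi$ becomes polynomially small. The cells make $A$ and $B$ of size $n^{o(1)}$ up to distance almost $\ell^{1+\kappa}$. On a logarithmic scale, the middle radius lies a fraction $\vartheta=1/(2+2\kappa)$ of the way out, and
\[
e_1=\frac{1-\vartheta}{2},\qquad e_2=\frac{1-\vartheta}{2(1+\vartheta)}.
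\]
A Gaussian $X$ supplies data almost up to the middle radius, which explains Theorem \ref{th1}(iii).

A bounded covariate in $\mathbb R^q$ satisfies (A4) for every $\nu>0$. Theorem \ref{th1}(i)--(ii) then gives the rate $n^{-1/2+o(1)}$ for every $q$ and every $\alpha>0$. At the other extreme, $\alpha=0$, it gives the exponents $1/4$ and $1/6$, and the proof works with a single cell. In that case $\X$ need not be observed, so these two rates and Theorem \ref{th1}(iii) also cover missingness that is nonignorable through bounded latent effects.

We have determined exponents only. The factors $n^{o(1)}$ in the proofs are large, and we obtain no limit distribution. The lower bounds use binary responses, which (A1) allows. The proofs rely on (\ref{shift}) and do not cover other links, such as the logistic one.

\appendix
\section{Appendix: Proofs}\label{app}

We write $a\preceq b$, or $b\succeq a$, if $a\le n^{o(1)}b$. The $o(1)$ is uniform over the model, the cells and the systems considered. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$. The letters $c,c_1$ denote positive constants that may change between occurrences. We repeatedly use that $(\log\ell)^{O(r)}\preceq1$ and that $\ell^{-cr}$ is negligible. Put $L=\sqrt\ell$, and let $F^{[k]}$ be the Taylor polynomial of $F$ of degree $k$ at zero.

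\subsection{Technical lemmas}

\begin{lemma}\label{L1}
\begin{itemize}
\item[(a)] For entire $F,G$, $1\le\rho\le\rho'$ and $0\le\vartheta\le1$,
\begin{gather*}
\|FG\|_\rho\le\|F\|_\rho\|G\|_\rho,\qquad \|F'\|_\rho\le\|F\|_{2\rho},\\
\|F\|_{\rho^{1-\vartheta}\rho'^{\vartheta}}\le\|F\|_\rho^{1-\vartheta}\|F\|_{\rho'}^{\vartheta},\qquad
\|F-F^{[k]}\|_\rho\le(\rho/\rho')^k\|F\|_{\rho'}.
\end{gather*}
\item[(b)] For an index $t$ and $\rho\ge1$, the norms $\|\cdot\|_\rho$ of $\Phi(t)$, $\varphi(t)$ and $1/\varphi(t)$ are at most $e^{c_1\rho^2}$.
\item[(c)] If $P$ is a polynomial of degree $O(r)$ and $1/2\le\rho\le\ell^{c_1}$, then
\[
\|P\|_{\rho\log\ell}+\|P'\|_\rho\preceq\|P\|_\rho\preceq\int_{-\rho}^{\rho}|P|.
\]
\item[(d)] If $P\ne0$ has degree $O(r)$ and $z$ is uniform on the disc $|z|\le\rho$, then the nonnegative variables $\log(\|P\|_\rho/|P(z)|)$ and $\rho|P'(z)/P(z)|$ have expectations $O(r)$.
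\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Part (a) is immediate, using H\"older's inequality for the third bound. Part (b) follows from Cauchy's estimates at radius $2\rho$. The first bound in (c) holds term by term. For the second, expand $P(\rho x)$ in Legendre polynomials; the one of degree $j$ has norm $\|\cdot\|_1\le3^j$. For (d), write $P=p\prod_j(z-z_j)$, so that
\begin{equation}\label{roots}
\|P\|_\rho\le|p|\prod_j(\rho+|z_j|).
\end{equation}
The expectations of $\log\{(\rho+|z_j|)/|z-z_j|\}$ and $\rho/|z-z_j|$ are bounded by an absolute constant. $\Box$

\medskip
For an index $t$ with slope $\gamma$, define
\[
W_t(A,B)=\gamma A^2+AB'-A'B-\gamma tAB .
\]
If $H=A\Phi(t)+B\varphi(t)$, differentiation gives
\begin{equation}\label{wr}
H'A-HA'=\varphi(t)\,W_t(A,B).
\end{equation}
The following inequality is used for both the upper and the lower bounds.

\begin{lemma}\label{L2}
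Let $A,B$ be polynomials of degree $O(r)$ with $\|A\|_L\ge n^{-1}$ and $\|B\|_L\preceq1$. Then $\|W_t(A,B)\|_L\succeq\|A\|_L^2$ for every index $t$.
\end{lemma}

\noindent\emph{Proof.} Put $L_1=3KL$ and $y_0=L/\log\ell$. Let $z_j$ be the zeros of $A$, and consider $z=x+iy$ with $|x|\le L_1$ and $|y|\le y_0$. If $|z_j|>4L_1$, then $|z-z_j|\ge(L+|z_j|)/3$. For the other zeros, $L+|z_j|\le5L_1$ and $|z-z_j|\ge|y-\operatorname{Im}z_j|$. The average of $\log|y-\operatorname{Im}z_j|$ over $|y|\le y_0$ is at least $\log(y_0/e)$. By (\ref{roots}), there is therefore a $y$ such that
\[
|A(x+iy)|\ge(\log\ell)^{-O(r)}\|A\|_L\succeq\|A\|_L\qquad\text{for all }|x|\le L_1 .
\]
On this horizontal segment, $|\varphi(t)|\le\exp\{K^2y_0^2/2-(\operatorname{Re}t)^2/2\}\preceq1$. At its ends, $|\operatorname{Re}t|\ge3L-K$. There $|\varphi(t)|\le n^{-4}$, so $\varphi(t)B/A=o(1)$, while $\Phi(t)$ equals $o(1)$ at the left end and $1+o(1)$ at the right end. Thus $H/A=\Phi(t)+\varphi(t)B/A$ changes by $1+o(1)$ along the segment. By (\ref{wr}) its derivative is $\varphi(t)W_t(A,B)/A^2$. Integrating and using Lemma \ref{L1}(c), we get $1\preceq\|W_t(A,B)\|_L/\|A\|_L^2$. $\Box$

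\begin{lemma}\label{L3}
Fix $1/2<\lambda_1<\lambda$ and put $\vartheta=(1/2-\sigma)/(\lambda_1-\sigma)$. Consider two systems of radius $R=\ell^\lambda$, the second marked with hats. Suppose that $G_k=\wh DH_k-D\wh H_k$ satisfies $\|G_k\|_{4T}\preceq\xi$ for $k=0,1$, where $n^{-1/2}\le\xi\le n^{-1/4}$. Then $A^*=\wh DA-D\wh A$ satisfies
\[
\|A^*\|_L\preceq\xi^{(1-\vartheta)/(1+\vartheta)},\qquad\text{and}\qquad\|A^*\|_L\preceq\xi^{1-\vartheta}\ \text{ if }\deg A^*\le1 .
\]
\end{lemma}

\noindent\emph{Proof.} Put $R_1=\ell^{\lambda_1}$, so that $L=T^{1-\vartheta}R_1^\vartheta$. Since $T^2=o(\ell)$, the functions in Lemma \ref{L1}(b) have norm $\preceq1$ at radius $4T$.

\emph{Step 1: the two indices are close.} Let $W=W_t(D,B_0)$, $\wh W=W_{\wh t}(\wh D,\wh B_0)$, $P=\wh D^2W$ and $\wh P=D^2\wh W$. Differentiating $G_0/(D\wh D)=H_0/D-\wh H_0/\wh D$ and using (\ref{wr}), we obtain
\[
F:=P\varphi(t)-\wh P\varphi(\wh t)=G_0'D\wh D-G_0(D\wh D)' .
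\]
Hence $\|F\|_T+\|F'\|_T\preceq\xi$. Put $Q=(t^2-\wh t^{\,2})/2$ and $S=P'\wh P-P\wh P'-Q'P\wh P$. Then
\[
\varphi(t)\varphi(\wh t)\,S=F'\,\wh P\varphi(\wh t)-F\,\big(\wh P\varphi(\wh t)\big)',
\]
so $\|S\|_T\preceq\xi$. Also $\|S\|_R\preceq1$. Interpolation (Lemma \ref{L1}(a)) gives $\|S\|_{R_1}\le n^{-c}$.

Since $D(0)=\wh D(0)=1$, Lemma \ref{L2} shows that each of $D,\wh D,W,\wh W$ has norm $\succeq1$ at radius $L$, and hence at radius $R_1$. Apply Lemma \ref{L1}(d) and Markov's inequality to these four polynomials. On at least half of the area of the disc $|z|\le R_1$, we have $|P\wh P|\succeq1$ and $|P'/P|+|\wh P'/\wh P|=O(r/R_1)$. On that set
\[
Q'=\frac{P'}{P}-\frac{\wh P'}{\wh P}-\frac{S}{P\wh P}=O(r/R_1).
\]
As $Q'$ is affine, this bound extends to the whole disc, with a larger constant. Since $Q(0)=O(1)$, we get $\|Q\|_{R_1}=O(r)$. Now $2Q=(t-\wh t)(t+\wh t)$, and $t+\wh t$ has slope at least $2/K$ and bounded intercept. Therefore $\|\wh t-t\|_{R_1}=O(r/R_1)$.

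With $t_s=t+s(\wh t-t)$, it follows that $\|t^2-t_s^2\|_{R_1}=O(r)$ for $0\le s\le1$. Consequently
\[
\varphi(\wh t)=\varphi(t)e^Q,\qquad\Phi(\wh t)=\Phi(t)+\varphi(t)b,\qquad b=(\wh t-t)\int_0^1e^{(t^2-t_s^2)/2}ds,
\]
where $\|e^Q\|_{R_1}+\|b\|_{R_1}\preceq1$.

\emph{Step 2: separation of the two terms.} By Step 1,
\[
G_1=A^*\Phi(t)+B^*\varphi(t),\qquad B^*=\wh DB_1-D(\wh Ab+\wh B_1e^Q),\qquad\|B^*\|_{R_1}\preceq1 .
\]
Replace $B^*$ by $(B^*)^{[r]}$, which changes $\|G_1\|_{4T}$ negligibly. Put $a=\|A^*\|_L$ and $W^*=W_t(A^*,B^*)$. We may assume $a\ge n^{-1}$. By (\ref{wr}), $\|W^*\|_T\preceq\xi a$. Each term of $W^*$ contains $A^*$ or its derivative, so $\|W^*\|_{R_1}\preceq\|A^*\|_{R_1}$. Lemma \ref{L2} and interpolation yield
\[
a^2\preceq\|W^*\|_L\preceq(\xi a)^{1-\vartheta}\|A^*\|_{R_1}^{\vartheta}.
\]
In general $\|A^*\|_{R_1}\preceq1$, and $\|A^*\|_{R_1}\preceq a$ if $A^*$ is affine. These give the two claims. $\Box$

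\medskip
The remaining lemmas serve the lower bounds. In them, the assumptions of Theorem \ref{th2} hold, $\kappa'>\kappa$ is fixed and $\epsilon=\ell^{-\kappa'}$.

\begin{lemma}\label{L4}
Let $\Pi$ be a probability law on $[-\epsilon,\epsilon]^2$. For large $n$ there is a random field $(\Gamma(\chi),U(\chi))_{\chi\in\mathcal F}$ with the following properties.
\begin{itemize}
\item[(a)] For every $\chi$, the pair has the law of $(\Gamma,U)$, where $\Gamma$ is exponential with rate $o(\ell)$ and $U\sim\Pi$ is independent of $\Gamma$. The rate does not depend on $\chi$ or $\Pi$.
\item[(b)] If $|G|\le1$, $G(0,u)=0$ and $G(\cdot,u)$ is $1$-Lipschitz for every $u$, then $\epsilon\,G(\Gamma(\cdot),U(\cdot))$ is $\alpha$-H\"older with constant $2$.
\item[(c)] For $k\le n$, the law of $(\X_i,\Gamma(\X_i),U(\X_i))_{i\le k}$ is within total variation $k^2n^{-3}$ of the law in which the $k$ pairs are independent copies of $(\Gamma,U)$, independent of the curves.
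\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Choose $\iota>0$ and $\nu'>\nu$ with
\[
1/\nu<(1+\iota)/\nu',\qquad(1+\iota)/\nu'+\iota<\kappa'/\alpha .
\]
Put $y=\ell^{1+\iota}$, $\rho=y^{-1/\nu'}$, $b=2y/\rho$ and $h=\epsilon^{1/\alpha}$. Then $bh=o(\ell)$. By (A5), $P(d(\X_1,\X_2)\le4\rho)$ is negligible. By (A4), $S_y$ is covered by balls of radius $\rho$ centred in a set $\mathcal N$ of at most $e^y$ points.

Take a Poisson process of points $(p,s,u)\in\mathcal N\times\mathbb R\times[-\epsilon,\epsilon]^2$ with intensity
\[
(\text{counting measure})\otimes be^{-bs}ds\otimes\Pi .
\]
At $\chi$, give the point $(p,s,u)$ the score $s-d(\chi,p)$. Let $U(\chi)$ be the mark $u$ of the point with the highest score, and let $h\Gamma(\chi)$ be the gap between the two highest scores.

The scores at $\chi$ form a Poisson process with intensity proportional to $e^{-bs}ds$. The marks are independent with law $\Pi$, and the locations are independent with probabilities proportional to $e^{-bd(\chi,p)}$. The gap has the law of $b^{-1}\log(E_2/E_1)$, where $E_1<E_2$ are the first arrival times of a unit Poisson process. It is thus exponential with rate $b$, which proves (a).

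Each score is $1$-Lipschitz in $\chi$. If $\chi$ and $\chi'$ have the same best point, then $|\Gamma(\chi)-\Gamma(\chi')|\le2d(\chi,\chi')/h$. If not, comparing their two best points gives $\Gamma(\chi)+\Gamma(\chi')\le2d(\chi,\chi')/h$. In either case the values of $G$ differ by at most $2\min\{1,d(\chi,\chi')/h\}\le2d(\chi,\chi')^\alpha/\epsilon$. This proves (b).

For $\chi\in S_y$, repeat the construction using only the points with $d(\chi,p)\le2\rho$. This local pair also has the law in (a). It differs from the original pair with probability at most $2e^ye^{-b\rho}=2e^{-y}$. The local pairs of curves at mutual distances above $4\rho$ are independent. A union bound proves (c). $\Box$

\medskip
Put $\Gamma_1=\min\{\Gamma,1\}$, $\Gamma_2=\min\{(\Gamma-1)_+,1\}$ and $\pi=\E\Gamma_2$. Then $\pi\ge P(\Gamma\ge2)\succeq1$, and $\Gamma_1=1$ whenever $\Gamma_2>0$.

Suppose that a law $Q_u$ of $(X,\delta)$, with $|X|\le1$, is given for each $u\in[-\epsilon,\epsilon]^2$. Let $q_u(x)$ be its density on $\{\delta=1\}$, and assume that $q_u$ is bounded below by a positive constant. For numbers $\beta_1,m_0$ and a function $M$, define two priors. Under both, $(v,w)=\Gamma_1U$ as fields on $\mathcal F$, and $(X,\delta)$ has law $Q_{(v(\chi),w(\chi))}$ given $\X=\chi$. The response $Y\in\{-1,1\}$ has conditional mean $\beta X+m(\X)$ given $(X,\X,\delta)$. Under the first prior, $\beta=0$ and $m=0$. Under the second,
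\[
\beta=\beta_1,\qquad m=m_0+\Gamma_2M(U)/\pi .
\]

\begin{lemma}\label{L5}
Suppose that $|\beta_1|+|m_0|+\sup|M|\le n^{-c}$ and that
\[
\Lambda(x):=(\beta_1x+m_0)\,\E\,q_{\Gamma_1U}(x)+\E\,[M(U)q_U(x)]
\]
is $o(n^{-1/2})$ uniformly on $[-1,1]$. Then (A3) holds under both priors for large $n$. In any model containing the resulting distributions, $|\beta_1|/3$ is unattainable for $\beta$, provided $\beta_1\ne0$. If $\beta_1\E X=0$ under these distributions and $\theta_1=m_0+\E M(U)$ satisfies $|\theta_1|\ge n^{-1}$, then $|\theta_1|/3$ is unattainable for $\theta$.
\end{lemma}

\noindent\emph{Proof.} Since $\sup|M|/\pi\le\epsilon$ for large $n$, (A3) follows from Lemma \ref{L4}(b). By Lemma \ref{L4}(c), we may replace the field values at the sample by independent copies, at a cost $o(1)$ in total variation. The observations are then independent and identically distributed. Their laws under the two priors agree on $\{\delta=0\}$. On $\{\delta=1\}$, the densities of $(X,Y)$ are $\bar q(x)/2$ and $\{\bar q(x)+y\Lambda(x)\}/2$, where $\bar q=\E q_{\Gamma_1U}$. The chi-square divergence is $\int\Lambda^2/\bar q=o(1/n)$. Hence the total variation distance between the two laws of the sample tends to zero.

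Under the first prior $\theta=0$. Under the second, $\theta$ is the integral of $m$ against the law of $\X$. It has mean $\theta_1$ and, by Lemma \ref{L4}(c) with $k=2$, variance $O(n^{-3})$. An estimator with the stated accuracy would give a test between the priors, whose two error probabilities must sum to at least $1-o(1)$. $\Box$

\medskip
Except in the proof of Theorem \ref{th3}(ii)--(iii), we take $\gamma=1$ and
\[
q_u(x)=f(x)e^{u_1x}\Phi(x+u_2)/Z(u_1).
\]
Let $\Pi_1$ and $\Pi_2$ be the uniform laws on $[-\epsilon,\epsilon]\times\{0\}$ and $\{0\}\times[-\epsilon,\epsilon]$. Put $R_*=r/\epsilon$.

\begin{lemma}\label{L6}
Let $f$ satisfy (A2)(i), and let $P$ be a real polynomial of degree at most $r$ with $\|P\|_{R_*}\le1$. There are functions $M_1,M_2$ with $\sup|M_j|\preceq\|P\|_{R_*}$ such that, up to errors that are negligible uniformly on $[-1,1]$,
\begin{align*}
\textstyle\int M_1(u)q_u\,\Pi_1(du)&=fP\Phi,&\textstyle\int M_1\,d\Pi_1&=\textstyle\int fP,\\
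\textstyle\int M_2(u)q_u\,\Pi_2(du)&=fP\varphi,&\textstyle\int M_2\,d\Pi_2&=0 .
\end{align*}
\end{lemma}

\noindent\emph{Proof.} Write $P=\sum p_jx^j$. Let $g$ be the polynomial of degree at most $r$ with
\[
\int_{-1}^1(1-s^2)g(s)s^jds=j!\,p_j\epsilon^{-j}\qquad(0\le j\le r).
\]
The right-hand sides are at most $\|P\|_{R_*}$ in absolute value. By Lemma \ref{L1}(c) with $\rho=1/2$,
\[
\|g\|_1^2\preceq\int_{-1}^1(1-s^2)g^2\le\|g\|_1\|P\|_{R_*}.
\]
So $N(u)=\epsilon^{-1}(1-u^2/\epsilon^2)g(u/\epsilon)$ vanishes at $\pm\epsilon$ and satisfies $|N|+|N'|\preceq\|P\|_{R_*}$ on $[-\epsilon,\epsilon]$. The function $\int_{-\epsilon}^\epsilon N(u)e^{xu}du$ has Taylor polynomial $P$ of degree $r$. Its remainder on $[-1,1]$ is $\preceq\epsilon^r$, which is negligible.

The choice $M_1(u_1,0)=2\epsilon N(u_1)Z(u_1)$ gives the first line. For the second, put $\widetilde N(u)=N(-u)e^{u^2/2}$ and $M_2(0,u_2)=-2\epsilon\widetilde N'(u_2)$. This has mean zero, and integration by parts gives
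\[
-\int\widetilde N'(u)\Phi(x+u)\,du=\int\widetilde N(u)\varphi(x+u)\,du=\varphi(x)\int N(u)e^{xu}du.\qquad\Box
\]

\subsection{Proof of Theorem \ref{th1}}

Fix $1/2<\lambda_1<\lambda<1+\kappa$, with $\kappa=0$ in part (iii), and let $R=\lceil\ell^\lambda\rceil$.

\emph{Step 1: the cells.} With probability tending to one, $v$ and $w$ differ within each cell from their values at the centre by at most a number $\epsilon\le2K$ with $\epsilon R\le\ell^{1-c}$. For $\alpha=0$, take $\epsilon=2K$. For $\alpha>0$, choose $\nu'>\nu$ with $\lambda<1+\alpha/\nu'$ and apply (A4) with $y=\ell$. With probability at least $1-1/n$, the sample is covered by $\lfloor e^r\rfloor$ balls of radius $\rho=\ell^{-1/\nu'}$. Every curve is then within $2\rho$ of its centre. Otherwise the selection rule would produce $\lfloor e^r\rfloor+1$ curves at mutual distances above $2\rho$. So we may take $\epsilon=K(2\rho)^\alpha$.

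\emph{Step 2: the true functions in a cell.} Condition on the curves, and write $\E_*$ for the conditional expectation and $\mathbb P_C$ for the average over a cell $C$. Let $m_i,v_i,w_i$ be the values of the operators at $\X_i$, and $v_C,w_C$ their values at the centre. Put $t=\gamma z+w_C$ and
\[
E_i(z)=\frac{e^{(v_i-v_C)z}/Z(v_i)}{\sum_{j\in C}1/Z(v_j)},\qquad b_i(z)=\int_0^{w_i-w_C}e^{-st-s^2/2}ds .
\]
With sums over $i\in C$, define
\[
D=\sum E_i,\quad A=\sum(\beta z+m_i)E_i,\quad B_0=\sum E_ib_i,\quad B_1=\sum(\beta z+m_i)E_ib_i,
\]
and define $H_0,H_1$ by (\ref{H}). Let $f_C(x)=f(x)e^{v_Cx}n_C^{-1}\sum_{j\in C}1/Z(v_j)$. By (\ref{model}), (\ref{MAR}) and (\ref{shift}), for a fixed function $G$,
\begin{equation}\label{means}
\E_*\mathbb P_C[G(X)]=\int GDf_C,\qquad\E_*\mathbb P_C[G(X)V_k]=\int GH_kf_C,\qquad\E_*\mathbb P_C[Y]=\int Af_C .
\end{equation}
Under either version of (A2), $f_C\succeq1$ on $J=[-T,T]$ and $\int f_C=O(1)$.

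Since $\epsilon R=o(r)$, the four functions have norm $\|\cdot\|_R\le e^r$ for large $n$. Also $D(0)=1$. Together with $t$, their Taylor polynomials of degree $r$ form a system of radius $R$, which we call the true system. The truncation errors are negligible at any radius $O(L)$. In $\M_1$ we have $D=1$ and $A=\beta z+n_C^{-1}\sum m_i$.

\emph{Step 3: fitting.} There are at most $e^r$ cells. By Chebyshev's inequality, with probability $1-O(e^{-r})$,
\[
\big|(\mathbb P_C-\E_*\mathbb P_C)[V1_J(X)(X/T)^j]\big|\le2^je^rn_C^{-1/2}
\]
for all cells, all $j\ge0$ and $V\in\{1,\delta,\delta Y\}$. We work on this event and on $\{\max_i|X_i|\le c_1L\}$, whose probability also tends to one.

Consider any system of radius $R$, marked with hats. Expanding in power series and using (\ref{means}), the average in (\ref{fit}) differs from
\[
\int_J(x/T)^jG_kf_C,\qquad G_k=\wh DH_k-D\wh H_k,
\]
by at most
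\[
2^re^rn_C^{-1/2}\big(\|\wh D\|_{2T}+\|\wh H_k\|_{2T}\big)\le e^{3r}n_C^{-1/2}.
\]
Here we used Lemma \ref{L1}(b) and $T^2=o(r)$. For the true system $G_k$ is negligible. Moreover $D(x)\ge e^{-2K|x|}$ on the real line. Hence the true system fits every cell.

In a cell with $n_C\ge\sqrt n$, the selected system therefore has radius at least $R$, and so it is also a system of radius $R$. Put $\xi=n_C^{-1/2}$. For the selected system,
\[
\Big|\int_J(x/T)^jG_kf_C\Big|\preceq\xi\qquad(0\le j\le r).
\]
For $\sigma<\sigma'<1/2$ we have $\|G_k\|_{\ell^{\sigma'}}\preceq1$. So $P=G_k^{[r]}$ differs negligibly from $G_k$ at radius $4T$. By Lemma \ref{L1}(c),
\[
\|P\|_T^2\preceq\int_JP^2f_C\le\|P\|_T\max_{j\le r}\Big|\int_J(x/T)^jPf_C\Big|\preceq\|P\|_T\,\xi .
\]
Thus $\|G_k\|_{4T}\preceq\xi$. This remains true when the true functions are replaced by the true system.

\emph{Step 4: conclusion.} Apply Lemma \ref{L3}. Put $e_*=(1-\vartheta)/2$ for the restricted estimators in $\M_1$, and $e_*=(1-\vartheta)/(2+2\vartheta)$ otherwise. Both $D(X_i)$ and $\wh D_C(X_i)$ are at least $e^{-r}$, so
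\[
\max_{i\in C}\Big|\frac{\wh A_C(X_i)}{\wh D_C(X_i)}-\frac{A(X_i)}{D(X_i)}\Big|\preceq n_C^{-e_*}.
\]
By concavity, $n^{-1}\sum_Cn_C^{1-e_*}\le(e^r/n)^{e_*}\preceq n^{-e_*}$. The small cells contain at most $e^r\sqrt n$ observations, and $|A(x)/D(x)|\le K(1+|x|)$ on the real line. Their contribution is therefore $\preceq n^{-1/2}$.

By (\ref{means}), the average of $A(X_i)/D(X_i)$ over the whole sample has conditional mean $n^{-1}\sum_i\E(Y_i|\X_i)$ and conditional variance $O(1/n)$. It equals $\theta+O_P(n^{-1/2})$, uniformly over the model. Hence the error in estimating $\theta$ is $\preceq n^{-e_*}$ with probability tending to one. In $\M_1$, a largest cell has $n_C\ge ne^{-r}$, and Lemma \ref{L3} also gives $|\wh\beta^0-\beta|\preceq n^{-e_*}$.

Finally, let $\lambda_1$ approach $1+\kappa$. For $\sigma=0$, $\vartheta\to1/(2+2\kappa)$, and $e_*$ tends to $e_1$ or $e_2$. In part (iii), $\vartheta\to(1-2\sigma)/(2-2\sigma)$ and $e_*\to1/(6-8\sigma)$. $\Box$

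\subsection{Proof of Theorem \ref{th2}}

Put $\lambda=1+\kappa'$, so that $R_*\le\ell^\lambda$, and $\rho_0=L/\log\ell$. The functions in Lemma \ref{L1}(b) have norm $\preceq1$ at radius $\rho_0$. For a constant $\omega>0$ chosen below and a small $\zeta'>0$, let
\[
k=\lceil\omega\ell/\log\ell\rceil,\qquad a=n^{-\omega(\lambda-1/2)-\zeta'} .
\]
For large $n$ we have $k\le r$. Both $L^k$ and $\rho_0^k$ equal $n^{\omega/2+o(1)}$. Every polynomial $P$ of degree at most $k$ with $\|P\|_{\rho_0}\preceq1$ satisfies
\begin{equation}\label{scale}
\|aP\|_{R_*}\preceq a(\ell^\lambda/\rho_0)^k\preceq n^{-\zeta'} .
\end{equation}

\noindent\emph{Proof of Theorem \ref{th2}(i).} Take $f=1/2$ and $\Pi=\Pi_2$, so that $v=0$. Let $\omega=1/(2\lambda)$ and
\[
F(z)=(z+1)\,\E\,\Phi(z+\Gamma_1U_2)/\varphi(z),\qquad B=-F^{[k]} .
\]
Then $\|B\|_{\rho_0}\le\|F\|_{\rho_0}\preceq1$, and $\|F+B\|_1\preceq n^{-\omega/2}$ by Lemma \ref{L1}(a). In Lemma \ref{L5}, take $\beta_1=m_0=a$, and take for $M$ the function $M_2$ of Lemma \ref{L6} with $P=aB$. By (\ref{scale}), $\sup|M|\preceq n^{-\zeta'}$. Up to a negligible error, $\Lambda=af\varphi\,(F+B)$, so
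\[
\sup|\Lambda|\preceq an^{-\omega/2}=n^{-1/2-\zeta'} .
\]
Here $\E X=0$ and $\theta_1=a$. Hence $a/3$ is unattainable for both parameters, with $a=n^{-(2\lambda-1)/(4\lambda)-\zeta'}$. Choose $\kappa'-\kappa$ and $\zeta'$ small enough. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th2}(ii).} Let $\omega=1/(2\lambda+1)$. Pairs of real polynomials of degree at most $k$ form a space of dimension $2k+2$. So there is a nonzero pair $(A,B)$ such that $H=A\Phi+B\varphi$ is $O(z^{2k+1})$ at zero. Necessarily $B=-(A\Phi/\varphi)^{[k]}$, so $A\ne0$. Normalise by $\|A\|_L=1$. Then $\|B\|_{\rho_0}\preceq1$, hence $\|B\|_L\preceq1$, and
\[
\|H\|_2\le(2/\rho_0)^{2k}\|H\|_{\rho_0}\preceq n^{-\omega}.
\]

We next show that $A$ is not small on $[-1,1]$. For the index $t(z)=z$, the polynomial $W=W_t(A,B)$ has degree at most $2k+1$. By Lemma \ref{L2},
\[
\|W\|_1\ge L^{-2k-1}\|W\|_L\succeq n^{-\omega}.
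\]
By (\ref{wr}), $\|W\|_1\preceq\|A\|_1\|H\|_2\preceq n^{-\omega}\|A\|_1$. Thus $\|A\|_1\succeq1$, and $\int_{-1}^1|A|\succeq1$ by Lemma \ref{L1}(c).

If $|\int_{-1}^1A|\ge\frac14\int_{-1}^1|A|$, take $f=1/2$. Otherwise take $f$ proportional to $1+\frac12\operatorname{sign}A$ on $[-1,1]$. In both cases (A2)(i) holds and $|\int fA|\succeq1$.

Now use Lemma \ref{L5} with $\Pi=(\Pi_1+\Pi_2)/2$ and $\beta_1=m_0=0$. On the first segment, let $M$ be twice the function $M_1$ of Lemma \ref{L6} for $P=aA$. On the second, let it be twice the function $M_2$ for $P=aB$. By (\ref{scale}), $\sup|M|\preceq n^{-\zeta'}$. Up to negligible errors, $\Lambda=afH$ and $\theta_1=a\int fA$. Therefore
\[
\sup|\Lambda|\preceq an^{-\omega}=n^{-1/2-\zeta'},\qquad|\theta_1|\succeq a=n^{-(2\lambda-1)/(4\lambda+2)-\zeta'} .
\]
The claim follows on choosing $\kappa'-\kappa$ and $\zeta'$ small enough. $\Box$

\subsection{Proof of Theorem \ref{th3}}

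It suffices to consider $\zeta<1$. Fix any $\kappa'>\kappa$ and put $a=n^{-\zeta/2}$.

\medskip
\noindent\emph{Proof of Theorem \ref{th3}(i).} Take $f=1/2$, $\Pi=\Pi_1$ and
\[
F(z)=z\,\E\big[e^{\Gamma_1U_1z}/Z(\Gamma_1U_1)\big].
\]
Since $\epsilon R_*=r$, we have $\|F\|_{R_*}\preceq1$, and $\|F-F^{[r]}\|_1$ is negligible. Let $\beta_1=a$ and $m_0=0$, and take for $M$ the function $M_1$ of Lemma \ref{L6} with $P=-aF^{[r]}$. Then $\sup|M|\preceq a$ and $\Lambda$ is negligible. Lemma \ref{L5} shows that $a/3$ is unattainable. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th3}(ii)--(iii).} Let $\Pi$ be uniform on the two points $(0,\pm\epsilon)$. In (ii), take $X$ uniform on $[-1,1]$, so that $q_u(x)=p(u_2)$ with $p=\Phi/2$. In (iii), take $\gamma=1$ and
\[
f(x|\chi)=\frac{p(w(\chi))}{\Phi(x+w(\chi))},\qquad\frac1{p(u)}=\int_{-1}^1\frac{dx}{\Phi(x+u)} .
\]
For $|w|\le\epsilon$ and large $n$, the logarithm of this density is bounded by $2$ and is $2$-Lipschitz in $w$. So it belongs to the stated model, and again $q_u(x)=p(u_2)$.

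In both cases $p$ is smooth, with $p(0)>0$ and $p'(0)>0$. Take $\beta_1=m_0=0$ and $M(0,\pm\epsilon)=\pm a/p(\pm\epsilon)$. Then $\Lambda=0$ and $|\theta_1|\asymp a\epsilon$, which exceeds $3n^{-\zeta}$ for large $n$. Lemma \ref{L5} completes the proof. $\Box$

\end{document}
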